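\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{A Short Analysis of Implicit Temporal Difference Learning\\ via Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Implicit temporal difference (TD) learning replaces the usual TD update by a fixed-point equation. Kim, Toulis and Laber proved that its projected version satisfies a mean-squared error bound at every iteration, under Markovian data and with no upper limit on the initial step size. We give a short proof of this theorem for TD(0) and TD($\lambda$) simultaneously. We write the Markovian bias as a telescoping sum along the iterates and condition each increment at the time it becomes known. This shows that the bias is of the order of the step size at every iteration, so the error obeys the same scalar recursion as for independent data. The argument needs no window tuned to the mixing time, no truncation of the eligibility trace and no Poisson equation. It also removes a logarithmic factor from the original bound and weakens the condition imposed on step sizes of order $1/n$. The same estimate gives short proofs of their other two theorems: almost sure convergence without projection, and the error bound for implicit TD with gradient correction.
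\end{abstract}

\section{Introduction}
\noindent Temporal difference (TD) learning \citep{sutton88} estimates the value of a policy from a single trajectory. With linear function approximation it converges almost surely \citep{tvr}, but a large step size can make its early iterates very large. Implicit TD learning, proposed by \citet{tamar} and developed by \citet{ktl}, addresses this by evaluating part of the update at the next iterate. The main result of \citet[Theorems 4.8 and 4.13]{ktl} is a mean-squared error (MSE) bound for projected implicit TD(0) and TD($\lambda$) that holds from the first iteration. The difficulty in proving such a bound is that the current iterate is correlated with the current observation, which creates a bias term.

Two methods for controlling this term are in common use. The first compares the current iterate with the iterate $\tau$ steps earlier, where the window $\tau$ is a mixing time matched to the step size. \citet{bhandari} used it for projected TD, and \citet{srikant} removed the projection. \citet{mitra} simplified the unprojected analysis by an induction, and \citet{chen} survey the method. It requires separate treatment of the first $\tau$ iterations and loses a logarithmic factor. The proof in \citep{ktl} follows this route. It also truncates the eligibility trace and estimates sums involving delayed step sizes, and it uses seventeen lemmas, seven of them quoted from \citep{bhandari}.

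The second method solves the Poisson equation of the driving Markov chain \citep{bmp,kaledin,lee,singh}. In this way \citet{haque} and \citet{liu} obtained MSE bounds without the logarithm for general stochastic approximation with deterministic step sizes. One constructs the Poisson solution and checks its growth and Lipschitz properties; for TD($\lambda$), the chain must first be enlarged to contain the trace. The bias then becomes a difference of consecutive terms plus a remainder. That difference is removed by summation by parts, or is absorbed into a corrected Lyapunov function that must afterwards be compared with the squared error.

\subsection{Contributions}
\noindent We bound the bias directly, one iteration at a time. An increment of the iterates made at time $k$ has the size of the $k$th step. Its correlation with the noise at time $n$ is at most that size multiplied by a mixing coefficient of lag $n-k$. Since these coefficients are summable, adding up the increments bounds the bias by a multiple of the step size (Lemma \ref{lem:tel}). Table \ref{tab:compare} lists the steps that this makes unnecessary. We obtain:
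\begin{itemize}
\item a single proof of the MSE bounds for projected implicit TD(0) and TD($\lambda$), with no logarithmic factor and with linear dependence on the mixing time (Theorem \ref{thm:main});
\item almost sure convergence without projection, with no appeal to a general stochastic approximation theorem (Theorem \ref{thm:as});
\item the MSE bound for projected implicit TD with gradient correction (TDC), without the logarithms and the losses in the exponents (Theorem \ref{thm:tdc}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|c|}
\hline
\textbf{Paper} & \textbf{Treatment of bias} & \textbf{Further steps it requires} & \textbf{Log-free}\\
\hline
\citep{bhandari,ktl} & mixing window & early and late times, truncated trace & $\times$\\
\hline
\citep{srikant,mitra} & mixing window & early and late times & $\times$\\
\hline
\citep{haque} & Poisson equation & regularity of solution, summation by parts & \checkmark\\
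\hline
\citep{liu} & Poisson equation & regularity of solution, corrected Lyapunov function & \checkmark\\
\hline
\textbf{This paper} & Lemma \ref{lem:tel} & none of these & \checkmark\\
\hline
\end{tabular}
\caption{Treatments of Markovian bias. Every proof listed also uses an ergodicity property of the data, a drift inequality for the mean update and a scalar recursion.}
\label{tab:compare}
\end{table}

Our contribution is the proof. The log-free rate is the one that \citep{haque,liu} lead one to expect, and the individual tools are classical. Telescoping against conditional expectations is a standard device for moment inequalities under weak dependence \citep{dedecker,rio}. The conditional expectations it uses are those whose sum defines the Poisson solution. The drift inequality goes back to \citet{tvr}, and the scalar lemma is a version of that of \citet{chung}. We prove all of these in the form needed, and quote only a textbook fact about mixing times.

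Section \ref{sec:back} fixes notation and Section \ref{sec:imp} describes the algorithms. Section \ref{sec:theory} states the results and checks that they contain those of \citep{ktl}. The proof of the main theorem consists of Appendices \ref{app:prelim} and \ref{app:main}. Appendices \ref{app:as} and \ref{app:tdc} prove the other two theorems.

\section{Background}\label{sec:back}
\subsection{Value function}
\noindent Consider a Markov decision process with finitely many states and actions and discount factor $\gamma\in(0,1)$. Under the policy that generates the data, the states $(x_n)_{n\ge1}$ form a Markov chain with transition matrix $P$ and stationary distribution $\mu$. The law of $x_1$ is arbitrary, and $\E_\mu$ denotes expectation when $x_1\sim\mu$. The action at time $n$ is $a_n$ and the reward is $r_n=r(x_n,a_n)$. In the on-policy setting, $a_n=\pi_\star(x_n)$ for a target policy $\pi_\star$. Its value function $\E(\sum_{n\ge1}\gamma^{n-1}r_n\mid x_1=x)$ is approximated by $\phi(x)^\top w$, with features $\phi(x)\in\R^d$.

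We write $\phi_n=\phi(x_n)$. Let $\F_k$ be generated by $x_1,a_1,\dots,x_{k-1},a_{k-1},x_k$, and put $\E_k=\E(\cdot\mid\F_k)$. Vectors carry the Euclidean norm and matrices the operator norm. Initial iterates are deterministic.

\subsection{Temporal difference learning}
\noindent Fix $\lambda\in[0,1]$ and put $\theta=\lambda\gamma<1$; the case $\lambda=0$ is TD(0). Define
\[
e_n=\sum_{j=0}^{n-1}\theta^j\phi_{n-j},\qquad
h_n=\begin{pmatrix}\gamma\phi_{n+1}-\phi_n\\ r_n\end{pmatrix},\qquad
y_n=\begin{pmatrix}w_n\\1\end{pmatrix},\qquad
H_n=e_nh_n^\top .
\]
Here $e_n$ is the eligibility trace and $\delta_n=h_n^\top y_n$ is the TD error at the iterate $w_n$. Standard TD($\lambda$) moves in the direction $\delta_ne_n=H_ny_n$. The steady-state mean of $H_n$ is
\begin{equation}\label{eq:H}
H=[\,A\ \ b\,]:=\sum_{j\ge0}\theta^j\,\E_\mu(\phi_1h_{1+j}^\top),\qquad A\in\R^{d\times d},\ b\in\R^d .
\end{equation}
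The TD fixed point $w_\star$ solves $Aw_\star+b=0$; Lemma \ref{lem:td} shows that $A$ is invertible under the assumptions below. With $\Delta_n=w_n-w_\star$, we have $Hy_n=A\Delta_n$.

\section{Implicit temporal difference learning}\label{sec:imp}
\subsection{Implicit TD(0)/TD($\lambda$) algorithms}
\noindent The implicit update of \citep{tamar,ktl} with step size $\alpha_n$ is the solution $w^+$ of
\[
w^+=w_n+\alpha_n\big(r_n+\gamma\phi_{n+1}^\top w_n+\theta e_{n-1}^\top w_n-e_n^\top w^+\big)e_n .
\]
Since $\theta e_{n-1}=e_n-\phi_n$, this reads $w^+-w_n=\alpha_n\{\delta_n-e_n^\top(w^+-w_n)\}e_n$. Thus $w^+-w_n$ is a multiple of $e_n$, and solving for the multiple gives the closed form in \citep[Lemma 3.1]{ktl}. Let $\Pi_R$ be the projection onto the ball of radius $R$ about the origin, with $\Pi_\infty$ the identity. The algorithm is
\begin{equation}\label{eq:alg}
w_{n+1}=\Pi_R(w_n+\tilde\alpha_nH_ny_n),\qquad \tilde\alpha_n=\frac{\alpha_n}{1+\alpha_n\|e_n\|^2}.
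\end{equation}

\subsection{Implicit TDC algorithm}\label{sec:tdc}
\noindent In the off-policy setting, actions are drawn from a behavior policy $\pi_b$ and weighted by $\rho_n=\pi_\star(a_n\mid x_n)/\pi_b(a_n\mid x_n)$. Put
\[
A_n=\rho_n\phi_n(\gamma\phi_{n+1}-\phi_n)^\top,\quad B_n=-\gamma\rho_n\phi_{n+1}\phi_n^\top,\quad C_n=-\rho_n\phi_n\phi_n^\top,\quad b_n=\rho_nr_n\phi_n .
\]
When discussing TDC, we write $A,B,C,b$ for their stationary means and set $w_\star=-A^{-1}b$. The implicit version \citep{ktl} of TDC \citep{sutton09} evaluates the term $C_nw$ of the primary update, and the term $C_nu$ of the auxiliary update, at the new iterates. Solving for these and projecting gives
\begin{equation}\label{eq:tdc}
\begin{aligned}
w_{n+1}&=\Pi_{R_w}\big\{w_n+\alpha_n(I-\alpha_nC_n)^{-1}(A_nw_n+B_nu_n+b_n)\big\},\\
u_{n+1}&=\Pi_{R_u}\big\{u_n+\beta_n(I-\beta_nC_n)^{-1}(A_nw_n+C_nu_n+b_n)\big\}.
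\end{aligned}
\end{equation}

\section{Theoretical analysis}\label{sec:theory}
\noindent We work under the assumptions of \citep{ktl}.

\begin{assumption}[Ergodicity]\label{as:erg}
The chain $(x_n)$ is irreducible and aperiodic.
\end{assumption}

\begin{assumption}[Bounded rewards and features]\label{as:bdd}
For all $n$, $|r_n|\le r_{\max}$ and $\|\phi_n\|\le\phi_{\max}$.
\end{assumption}

\begin{assumption}[Full rank]\label{as:rank}
The smallest eigenvalue $\lambda_{\min}$ of $\E_\mu(\phi_1\phi_1^\top)$ is positive.
\end{assumption}

\begin{definition}[Mixing time]
Let $\omega_j=\max_x d_{\mathrm{TV}}\{P^j(x,\cdot),\mu\}$ for $j\ge1$, and let $\omega_j=1$ for $j\le0$. The mixing time is $\tmix=\min\{j:\omega_j\le1/4\}$.
\end{definition}

\noindent Under Assumption \ref{as:erg}, $\tmix$ is finite, $\omega_j$ is non-increasing, and $\omega_{\ell\tmix}\le2^{-\ell}$ for every integer $\ell\ge0$ \citep[Chapter 4]{levin}. Hence
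\begin{equation}\label{eq:mix}
\sum_{j\ge0}\omega_j\le2\tmix .
\end{equation}

\subsection{Finite-time error analysis of implicit TD with projection}
\noindent The main theorem is stated in terms of
\[
c=\frac{2(1-\gamma)\lambda_{\min}}{1-\lambda\gamma},\qquad \psi(n)=\int_1^n t^{-s}\,dt .
\]

\begin{theorem}[Finite-time bound for projected implicit TD(0) and TD($\lambda$)]\label{thm:main}
Let Assumptions \ref{as:erg}--\ref{as:rank} hold, let $\|w_\star\|\le R<\infty$, and let $\alpha_n=\alpha_1n^{-s}$ with $\alpha_1>0$. If $s\in(0,1)$, or if $s=1$ and $c\alpha_1>1$, then the iterates \eqref{eq:alg} satisfy
\[
\E\|w_{n+1}-w_\star\|^2\le e^{-c\alpha_1\psi(n)}\|w_1-w_\star\|^2+K\tmix\,\alpha_n\qquad\text{for all }n\ge1 .
\]
The constant $K$ depends only on $\alpha_1,s,c,\lambda\gamma,\phi_{\max},r_{\max}$ and $\max(R,\|w_1\|)$.
\end{theorem}

\begin{remark}[The original statements]
Theorems 4.8 and 4.13 of \citep{ktl} take $s\in(1/2,1]$. In both the hypothesis and the exponent, they have in place of $c$ the constant
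\[
\eta_\lambda=\frac{(1-\theta)^2c}{1+\alpha_1\{e_{\max}^2-(1-\theta)^2c\}_+}\le c,\qquad e_{\max}=\frac{\phi_{\max}}{1-\theta}.
\]
So their hypothesis implies ours, and their first term is at least ours. Their second terms are multiples of $\tau\alpha_{(n-\tau)\vee1}$ for TD(0) and of $\tau'\alpha_{(n-2\tau')\vee1}$ for TD($\lambda$). Here $\tau'\ge\tau\ge1$, and their mixing time $\tau=\tau_{\alpha_n}$ satisfies $\omega_\tau\le\alpha_n$. Both expressions are at least $\tau\alpha_n$. If $\alpha_n\le1/4$, then $\tmix\le\tau$. If $\alpha_n>1/4$, the squared error is at most $4R^2\le16R^2\tau\alpha_n$. Thus Theorem \ref{thm:main} implies both statements for every $n$, with a constant that does not involve the mixing rate.
\end{remark}

\begin{remark}[The case $s=1$]
For TD(0), the condition $\eta_0\alpha_1>1$ forces $\phi_{\max}^2<4(1-\gamma)\lambda_{\min}$. Since $\phi_{\max}^2\ge d\lambda_{\min}$, it cannot hold when $d\ge4$ or $\gamma\ge3/4$. The condition $c\alpha_1>1$ holds in every problem once $\alpha_1$ is large. Its threshold cannot be lowered in general: with one state, $\phi=1$, $r=0$ and $\lambda=0$, we have $w_{n+1}=\{1-(1-\gamma)\tilde\alpha_n\}w_n$, so $w_n^2$ is of exact order $n^{-c\alpha_1}$ when $0<|w_1|\le R$.
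\end{remark}

\begin{remark}[Standard TD]
The proof remains valid with $\tilde\alpha_n$ replaced by $\alpha_n$, so it also covers standard projected TD($\lambda$). The gain in numerical stability observed in \citep{ktl} is therefore not captured by the order of this bound.
\end{remark}

\subsection{Almost sure convergence of implicit TD}
\noindent The projection is needed only to bound second moments, and these can instead be bounded from the error recursion itself. Part (b) below is Theorem 4.7 of \citep{ktl}.

\begin{theorem}[Implicit TD without projection]\label{thm:as}
Let Assumptions \ref{as:erg}--\ref{as:rank} hold, let $R=\infty$, and let $\alpha_n=\alpha_1n^{-s}$ with $\alpha_1>0$.
\begin{itemize}
\item[(a)] If $s\in(0,1)$, or if $s=1$ and $c\alpha_1>1$, then $\E\|w_n-w_\star\|^2=\cO(\alpha_n)$.
\item[(b)] If $s\in(1/2,1]$, then $w_n\to w_\star$ almost surely.
\end{itemize}
\end{theorem}

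\subsection{Finite-time analysis of implicit TDC with projection}
\noindent As in \citep{xu,ktl}, the auxiliary iterate is measured by the tracking error $v_n=u_n+C^{-1}A(w_n-w_\star)$.

\begin{assumption}[Importance weights and solvability]\label{as:tdc}
The weights $\rho_n$ are bounded, and the matrices $A$ and $C$ of Section \ref{sec:tdc} are nonsingular.
\end{assumption}

\begin{theorem}[Finite-time bound for projected implicit TDC]\label{thm:tdc}
Let Assumptions \ref{as:erg}, \ref{as:bdd} and \ref{as:tdc} hold. Let $\alpha_n=\alpha_1n^{-\sigma}$ and $\beta_n=\beta_1n^{-\nu}$, with $\alpha_1,\beta_1>0$ and $0<\nu<\sigma<1$. Take finite radii $R_w\ge\|w_\star\|$ and $R_u\ge2\|C^{-1}\|\|A\|R_w$. Then there is a constant $K$ such that the iterates \eqref{eq:tdc} satisfy
\[
\E\|w_n-w_\star\|^2+\E\|v_n\|^2\le Kn^{-p}\quad\text{for all }n\ge1,\qquad p=\min\{\nu,\,2(\sigma-\nu)\}.
\]
\end{theorem}

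\begin{remark}[The original statement]
Theorem 4.19 of \citep{ktl} bounds $\E\|v_n\|^2$ by $\cO(n^{-\nu}\log n+h)$. Here $h=n^{-\nu}$ if $\sigma>3\nu/2$, and $h=n^{-2(\sigma-\nu)+\epsilon}$ otherwise, with $0<\epsilon\le\sigma-\nu$. It bounds $\E\|w_n-w_\star\|^2$ by the same expression raised to a power $1-\epsilon'\in[1/2,1)$, plus nonnegative terms. Both bounds follow from Theorem \ref{thm:tdc}, because $n^{-p}\le h\le h^{1-\epsilon'}$.
\end{remark}

\section{Conclusion}
\noindent The three convergence guarantees for implicit TD learning follow from one estimate: a slowly moving adapted sequence is nearly uncorrelated with mixing noise. Once the bias is bounded in this way at each iteration, the rest of the analysis is the same as for independent data. The estimate uses only summable bounds on conditional means, so it may also shorten the analysis of other recursions driven by dependent observations.

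\appendix

\section{Proofs of preliminary results}\label{app:prelim}
\noindent The first lemma is the bias estimate. The second solves the scalar recursion to which it leads.

\begin{lemma}[Telescoping]\label{lem:tel}
Fix $n\ge1$ and $s\in(0,1]$. Let $\Xi$ be a bounded random matrix with $\|\E_k\Xi\|\le\varepsilon_{n-k}$ for $1\le k\le n$, where $\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$ are constants with sum $S<\infty$. Let $z_k=(f_k,g_k)$ be $\F_k$-measurable pairs of vectors with
\[
\E\|z_k\|^2\le L\quad(1\le k\le n),\qquad \E\|z_k-z_{k-1}\|^2\le Lk^{-2s}\quad(2\le k\le n).
\]
Then $|\E(f_n^\top\Xi g_n)|\le6LSn^{-s}$.
\end{lemma}

\begin{proof}
Let $m=\lceil n/2\rceil$ and write
\[
f_n^\top\Xi g_n=f_m^\top\Xi g_m+\sum_{k=m+1}^n\big\{(f_k-f_{k-1})^\top\Xi g_k+f_{k-1}^\top\Xi(g_k-g_{k-1})\big\}.
\]
Under the expectation, $\Xi$ may be replaced by $\E_m\Xi$ in the first term and by $\E_k\Xi$ in the $k$th summand. The Cauchy--Schwarz inequality then gives
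\[
|\E(f_n^\top\Xi g_n)|\le L\varepsilon_{n-m}+2L\sum_{k=m+1}^nk^{-s}\varepsilon_{n-k}.
\]
By monotonicity, $\varepsilon_{n-m}\le S/(n-m+1)\le2Sn^{-s}$. In the sum, $k^{-s}\le2n^{-s}$.
\end{proof}

\begin{lemma}[Scalar recursion]\label{lem:rec}
Let $c>0$, $p\in(0,1]$ and $\alpha_n=\alpha_1n^{-s}>0$, where $s\in(0,1)$, or $s=1$ and $c\alpha_1>1$. Suppose that $U_n\ge0$, $M\ge0$ and $U_{n+1}\le(1-c\alpha_n)U_n+M\alpha_nn^{-p}$ for all $n\ge1$. Then
\[
U_{n+1}\le e^{-c\alpha_1\psi(n)}U_1+KMn^{-p}\qquad\text{for all }n\ge1,
\]
where $K$ depends only on $c,\alpha_1,s$.
\end{lemma}

\begin{proof}
Define $q_1=0$ and $q_{n+1}=(1-c\alpha_n)_+q_n+\alpha_nn^{-p}$. Since $(1-t)_+\le e^{-t}$, induction gives
\[
U_{n+1}\le e^{-c(\alpha_1+\dots+\alpha_n)}U_1+Mq_{n+1}.
\]
As $\alpha_1+\dots+\alpha_n\ge\alpha_1\psi(n)$, it remains to bound $Q_n=n^pq_n$. By the hypothesis on $s$, there are $\epsilon>0$ and $N\ge1$ such that $1/n\le(c-\epsilon)\alpha_n$ for $n\ge N$. For these $n$,
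\[
Q_{n+1}\le(1+1/n)\{(1-c\alpha_n)_+Q_n+\alpha_n\}\le(1-\epsilon\alpha_n)_+Q_n+2\alpha_n\le\max\{Q_n,\,2/\epsilon,\,2\alpha_1\}.
\]
For $n\le N$ we have $q_n\le n\alpha_1$, so $Q_n\le\alpha_1N^2$. Take $K=\max\{2\alpha_1N^2,2/\epsilon\}$.
\end{proof}

\section{Theoretical analysis for implicit TD(0) and TD($\lambda$)}
\subsection{Finite-time analysis with projection}\label{app:main}
\noindent Put $G=\phi_{\max}(2\phi_{\max}+r_{\max})$, so that $\|\phi_ih_n^\top\|\le G$ for all $i,n$. We need two properties of the matrices $H_n$: their mean has a negative drift, and they forget the past.

\begin{lemma}\label{lem:td}
Under Assumptions \ref{as:erg}--\ref{as:rank}:
\begin{itemize}
\item[(a)] $2w^\top Aw\le-c\|w\|^2$ for all $w\in\R^d$;
\item[(b)] $\|\E_kH_n-H\|\le\varepsilon_{n-k}$ for $1\le k\le n$, where $(\varepsilon_\ell)_{\ell\ge0}$ is non-increasing with sum at most $4G\tmix/(1-\theta)^2$.
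\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\chi_j=\E_\mu\{(w^\top\phi_1)(w^\top\phi_{1+j})\}$. Then $\chi_0\ge\lambda_{\min}\|w\|^2$, and $|\chi_j|\le\chi_0$ by stationarity and the Cauchy--Schwarz inequality. By \eqref{eq:H} and $\theta\le\gamma$,
\[
w^\top Aw=\sum_{j\ge0}\theta^j(\gamma\chi_{j+1}-\chi_j)=-\chi_0+(\gamma-\theta)\sum_{j\ge0}\theta^j\chi_{j+1}\le-\frac{1-\gamma}{1-\theta}\,\chi_0 .
\]

(b) Set $\phi_i=0$ for $i\le0$, so that $H_n=\sum_{j\ge0}\theta^j\phi_{n-j}h_n^\top$. For every $j\ge0$,
\[
\big\|\E_k(\phi_{n-j}h_n^\top)-\E_\mu(\phi_1h_{1+j}^\top)\big\|\le2G\,\omega_{n-k-j}.
\]
Indeed, if $j\ge n-k$, the right side is the trivial bound $2G$. If $j<n-k$, the Markov property shows that the two expectations are averages of the same function $x\mapsto\E(\phi_1h_{1+j}^\top\mid x_1=x)$, against $P^{n-k-j}(x_k,\cdot)$ and $\mu$ respectively. So we may take $\varepsilon_\ell=2G\sum_{j\ge0}\theta^j\omega_{\ell-j}$. This is non-increasing in $\ell$, and by \eqref{eq:mix} its sum is at most $2G\sum_{j\ge0}\theta^j(j+2\tmix)\le4G\tmix/(1-\theta)^2$.
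\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Up to and including \eqref{eq:rec}, we allow any $R\in[\|w_\star\|,\infty]$, $\alpha_1>0$ and $s\in(0,1]$. The letter $K$ denotes constants that depend only on $\alpha_1,\theta,\phi_{\max},r_{\max}$ and an upper bound for $\|w_\star\|$. From the definitions,
\[
\|H_n\|\le K,\qquad \|\Delta_n\|\le K\|y_n\|,\qquad 0\le\alpha_n-\tilde\alpha_n\le\alpha_n^2\|e_n\|^2\le K\alpha_n^2 .
\]
The projection is nonexpansive and fixes $w_\star$, so $\|\Delta_{n+1}\|\le\|\Delta_n+\tilde\alpha_nH_ny_n\|$. Expand the square and replace $\tilde\alpha_n$ by $\alpha_n$. Using $Hy_n=A\Delta_n$ and Lemma \ref{lem:td}(a), we obtain
\begin{equation}\label{eq:step}
\|\Delta_{n+1}\|^2\le(1-c\alpha_n)\|\Delta_n\|^2+2\alpha_n\Delta_n^\top(H_n-H)y_n+K\alpha_n^2\|y_n\|^2 .
\end{equation}
The projection also fixes $w_n$ for $n\ge2$, so
\begin{equation}\label{eq:inc}
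\|w_{n+1}-w_n\|\le K\alpha_n\|y_n\| .
\end{equation}
This holds for $n=1$ as well, because $\|w_2\|+\|w_1\|\le K\|y_1\|$ and $K$ may depend on $\alpha_1$.

Put $U_n=\E\|\Delta_n\|^2$ and $M_n=\max_{k\le n}\E\|y_k\|^2$. The iterate $w_k$ is $\F_k$-measurable, and $\alpha_{k-1}\le2\alpha_1k^{-s}$. By \eqref{eq:inc} and Lemma \ref{lem:td}(b), Lemma \ref{lem:tel} therefore applies with $\Xi=H_n-H$, $z_k=(\Delta_k,y_k)$ and $L=KM_n$. It gives $|\E\{\Delta_n^\top(H_n-H)y_n\}|\le K\tmix M_n\alpha_n$. Taking expectations in \eqref{eq:step},
\begin{equation}\label{eq:rec}
U_{n+1}\le(1-c\alpha_n)U_n+K\tmix M_n\alpha_n^2\qquad\text{for all }n\ge1 .
\end{equation}
For finite $R$ we have $M_n\le1+\max(R,\|w_1\|)^2$, and Lemma \ref{lem:rec} with $p=s$ proves the theorem.
\end{proof}

\subsection{Almost sure convergence}\label{app:as}
\noindent We bound the second moments by the induction of \citet{mitra}. The last step is a known argument for slowly varying sequences (cf.\ \citep{alber}).

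\begin{proof}[Proof of Theorem \ref{thm:as}]
Constants may now depend on everything except $n$ and the sample path. Each $U_n$ is finite by \eqref{eq:inc}. Let $\bar U_n=\max\{1,U_1,\dots,U_n\}$. Since $\|y_k\|\le K(1+\|\Delta_k\|)$, inequality \eqref{eq:rec} gives
\[
U_{n+1}\le(1-c\alpha_n)U_n+K\alpha_n^2\bar U_n .
\]
Once $c\alpha_n\le1$ and $K\alpha_n\le c$, the right side is at most $\bar U_n$. So $\bar U_n$ is eventually constant, and $U_{n+1}\le(1-c\alpha_n)U_n+K\alpha_n^2$ for all $n$. Lemma \ref{lem:rec} gives (a).

For (b), we have $\sum\alpha_n^2<\infty$, so summing the last inequality gives $\sum\alpha_nU_n<\infty$. Let $t_n=\|\Delta_n\|/(1+\|\Delta_n\|)\in[0,1)$. Then $\sum\alpha_nt_n^2<\infty$ almost surely. By \eqref{eq:inc},
\[
|t_{n+1}-t_n|\le\frac{\|w_{n+1}-w_n\|}{1+\|\Delta_n\|}\le K\alpha_n,\qquad\text{so}\qquad |t_{n+1}^3-t_n^3|\le3K\alpha_nt_n^2+3K^2\alpha_n^2
\]
by Taylor's formula. The right side is almost surely summable, so $t_n$ converges. The limit is zero, since $\sum\alpha_nt_n^2<\infty$ and $\sum\alpha_n=\infty$.
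\end{proof}

\section{Theoretical analysis for implicit TDC}\label{app:tdc}
\noindent We apply the two lemmas of Appendix \ref{app:prelim} first to the tracking error and then to the primary error. In each case Young's inequality absorbs the cross term, which replaces the repeated improvement of exponents in \citep{ktl}.

\begin{proof}[Proof of Theorem \ref{thm:tdc}]
Constants may depend on everything except $n$ and the sample path. Put
\[
\Delta_n=w_n-w_\star,\qquad y_n=(w_n,u_n,1),\qquad H_n^w=[\,A_n\ B_n\ b_n\,],\qquad H_n^u=[\,A_n\ C_n\ b_n\,],
\]
and let $H^w,H^u$ be the stationary means of these matrices.

\emph{Drift.} From $B=C-A^\top$ and $u_n=v_n-C^{-1}A\Delta_n$, we get
\[
H^uy_n=Cv_n,\qquad H^wy_n=A^\top C^{-1}A\Delta_n+Bv_n .
\]
The matrix $C$ is symmetric and negative semidefinite. By Assumption \ref{as:tdc}, there is thus $\kappa>0$ with $C\preceq-\kappa I$ and $A^\top C^{-1}A\preceq-\kappa I$.

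\emph{Bias.} Since $C_n\preceq0$, for every $t\ge0$ we have
\begin{equation}\label{eq:res}
\|(I-tC_n)^{-1}\|\le1,\qquad\|(I-tC_n)^{-1}-I\|\le Kt .
\end{equation}
The iterates are bounded, so $\|w_{n+1}-w_n\|\le K\alpha_n$. As $\alpha_n\le K\beta_n$, the increments of $\Delta_n$, $v_n$ and $y_n$ are all at most $K\beta_n$. The matrices $H_n^w$ and $H_n^u$ are fixed bounded functions of $(x_n,a_n,x_{n+1})$. By the Markov property, their conditional means given $\F_k$, $k\le n$, are within $K\omega_{n-k}$ of $H^w$ and $H^u$. Lemma \ref{lem:tel} with $s=\nu$ gives
\begin{equation}\label{eq:bias}
|\E\{v_n^\top(H_n^u-H^u)y_n\}|+|\E\{\Delta_n^\top(H_n^w-H^w)y_n\}|\le K\beta_n .
\end{equation}

\emph{Tracking error.} By the choice of $R_u$, the projection $\Pi_{R_u}$ fixes $-C^{-1}A\Delta_{n+1}$. Hence
\[
\|v_{n+1}\|\le\big\|v_n+\beta_n(I-\beta_nC_n)^{-1}H_n^uy_n+C^{-1}A(w_{n+1}-w_n)\big\| .
\]
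Put $V_n=\E\|v_n\|^2$. Squaring, and then using \eqref{eq:res}, \eqref{eq:bias} and Young's inequality,
\[
V_{n+1}\le(1-2\kappa\beta_n)V_n+K\alpha_n\sqrt{V_n}+K\beta_n^2\le(1-\kappa\beta_n)V_n+K\beta_n\big(\beta_n+\alpha_n^2/\beta_n^2\big).
\]
The last bracket is at most $Kn^{-p}$. Since $\nu<1$, the exponential term in Lemma \ref{lem:rec} decays faster than any power of $n$, and we obtain $V_n\le Kn^{-p}$.

\emph{Primary error.} Put $U_n=\E\|\Delta_n\|^2$. Since $\Pi_{R_w}$ fixes $w_\star$, we have $\|\Delta_{n+1}\|\le\|\Delta_n+\alpha_n(I-\alpha_nC_n)^{-1}H_n^wy_n\|$. The same steps give
\[
U_{n+1}\le(1-2\kappa\alpha_n)U_n+K\alpha_n\sqrt{U_nV_n}+K\alpha_n\beta_n\le(1-\kappa\alpha_n)U_n+K\alpha_n(V_n+\beta_n).
\]
As $V_n+\beta_n\le Kn^{-p}$ and $\sigma<1$, Lemma \ref{lem:rec} yields $U_n\le Kn^{-p}$.
\end{proof}

\end{document}
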